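# Exact Almost Sure Bounds on Query Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a smooth function is maximised from noisy evaluations, the expected loss of the queries cannot keep falling faster than $t^{-1/2}$. We show that an individual run must do worse, and find exactly how much worse. In dimension $d$, with noise of Fisher information $I$, every algorithm satisfies
$$\limsup_{t\to\infty}\sqrt{\frac{t}{\log\log t}}\,\bigl(f(x^*)-f(x_t)\bigr)\ \ge\ 2\sqrt{d/I}$$
with probability one, for almost every position and height of the peak. No unbiasedness is assumed, and the shape of the peak may be known. For Gaussian noise the bound is attained by an algorithm which knows neither the shape nor the noise level. For quadratic peaks and bounded queries we also find the exact almost sure bound on total regret, $\sqrt{(2d/I)\,t\log\log t}$. Both constants are optimal for every noise law with finite Fisher information and a finite moment of some positive order.

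## 1 Introduction

A clinic adjusting a dose, or a firm adjusting a price, learns only by trying values and seeing noisy outcomes. Each trial $x_t$ has a real cost, the shortfall $r_t=f(x^*)-f(x_t)$ from the best attainable value. It therefore matters how quickly the trials themselves can approach the optimum $x^*$.

Much of the theory that began with Kiefer and Wolfowitz (1952) concerns a different quantity, the error of a final estimate (Polyak and Tsybakov, 1990; Carpentier et al., 2026). Pearlmutter (2005) considered the queries. For a parabola $-ax^2+bx+c$, noise of variance $\sigma^2$, and an unbiased procedure converging at a polynomial rate, he derived
$$E[(x_t-x^*)^2]\ \ge\ \frac{\sigma}{\sqrt8\,a}\,t^{-1/2}.$$
Later bounds on expected total regret dispense with unbiasedness. Shamir (2013) proved a lower bound of order $d\sqrt t$ for quadratics in dimension $d$. Broder and Rusmevichientong (2012) and Keskin and Zeevi (2014) proved bounds of order $\sqrt t$ in pricing. This order in $t$ is attainable (see Akhavan et al., 2020), and sharp regret constants in related problems are studied in a recent preprint (arXiv:2612.11287). Fiegel et al. (2026) found a similar barrier for moments of the last iterate in games.

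These lower bounds describe averages over runs. Suppose instead that the clinic promises that, from some patient onward, *every* dose will be within a stated, shrinking tolerance of the best one. A mean square bound does not say which promises can be kept. Almost sure rates are known for particular stochastic approximation recursions (Ruppert, 1982; Pelletier, 1998), but they leave open whether another procedure could avoid their iterated logarithms.

We show that none can. In Pearlmutter's model with Gaussian noise, the narrowest tolerance that can be kept is
$$(x_t-x^*)^2\ \le\ (1+o(1))\,\frac{2\sigma}{a}\sqrt{\frac{\log\log t}{t}}.$$
The mean square rate cannot be raised, but along individual runs the lower bound gains an unbounded factor. The new bound covers all algorithms, all dimensions and non-quadratic peaks, and its constant is exact. We know of no earlier almost sure lower bound of this order for this problem that holds for arbitrary algorithms.

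## 2 Proof Sketch

At time $t$ the data leave an ellipsoid of rival optima whose likelihood ratio to the truth is at least about $1/\log t$. Summed over dyadic times, these ratios diverge. An algorithm that keeps to a tolerance must therefore keep nearly all its queries within that tolerance of the whole ellipsoid. The tolerance is then shared between the width of the ellipsoid and the displacement of the query. The relative gain in information is governed by the product of the two, which is largest when they are equal. If the tolerance is too small, even this equal split cannot shrink the ellipsoid fast enough.

That converging queries limit their own leverage is Pearlmutter's observation. Obtaining an iterated logarithm by comparing alternatives on many scales goes back to Farrell (1964), and confining exceptional parameters to a null set goes back to Le Cam (1953). We track the ellipsoid by a log-determinant, as in Lai and Wei (1982). The matching algorithm is a Kiefer–Wolfowitz scheme with an estimated Hessian (compare Spall, 2000), tuned to the equal split.

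## 3 Detailed Derivation

An *algorithm* chooses $x_t\in\mathbb R^d$ as a measurable function of a random seed and $y_1,\dots,y_{t-1}$. It then observes $y_t=f(x_t)+\xi_t$, where the $\xi_t$ are i.i.d. and independent of the seed. Let $\mathcal F_t$ be generated by the seed and $y_1,\dots,y_{t-1}$. Put
$$R_t=\sum_{s\le t}r_s,\qquad L_t=\log\log\max(t,16),\qquad \phi_t=(L_t/t)^{1/4}.$$
The sequence $\phi_t$ decreases. The noise has *finite Fisher information* if it has a density $q^2$, with $q\ge0$ locally absolutely continuous and $I=4\int (q')^2<\infty$. For Gaussian noise, $I=\sigma^{-2}$.

Call $f$ *regular* if:

- $f$ is $C^2$ with bounded Hessian and attains its maximum at $x^*$;
- the Hessian is Hölder continuous near $x^*$, and $A=-\frac12\nabla^2f(x^*)$ is positive definite;
- $|\nabla f|$ is bounded away from zero outside each neighbourhood of $x^*$.

Strictly concave quadratics are regular. If $M$ bounds the Hessian then $|\nabla f(x)|^2\le2M(f(x^*)-f(x))$. So for regular $f$, the convergence $f(x_n)\to f(x^*)$ forces $x_n\to x^*$.

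**Theorem 1.** *Let $f_0$ be regular and let the noise have finite Fisher information $I$. Fix any algorithm, which may depend on $f_0$ and on the noise law, and run it on $f(x)=c+f_0(x-\theta)$. For Lebesgue-almost every $(\theta,c)\in\mathbb R^{d+1}$, almost surely,*
$$\limsup_{t\to\infty}\sqrt{t/L_t}\;r_t\ \ge\ 2\sqrt{d/I}.$$

After an affine change of variables we may write $f(x)=c-g(x-\theta)$, with $g(0)=0$ and $\nabla g(z)=2z+o(|z|)$. Put $z_t=x_t-\theta$. The proof uses two lemmas.

The first is a change of measure. Define
$$U=\sup_{\Delta\ne0}\frac{|q(\xi-\Delta)-q(\xi)|}{|\Delta|\,q(\xi)},$$
where $\xi$ has the noise law. The Hardy–Littlewood maximal inequality, applied to $q'\in L^2$, gives $EU^2<\infty$.

**Lemma 1.** *Let $P,P'$ be the laws of the seed and measurements when one algorithm is run on $f$ and on $\tilde f$, and put $\Delta_s=\tilde f(x_s)-f(x_s)$. Let $\mathcal A=\bigcup_{t\le T}\mathcal A_t$, where $\mathcal A_t\in\mathcal F_t$ and, on $\mathcal A_t$,*
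$$\tfrac I2\sum_{s<t}\Delta_s^2\le\Lambda,\qquad \max_{s<t}|\Delta_s|\le b.$$
*Then for $0<\eta\le\frac12$,*
$$P(\mathcal A)\le e^{(1+2\eta)\Lambda}P'(\mathcal A)+\frac5{\eta^2\Lambda}+\frac{2\Lambda}{I\eta^2}E[U^2;\ \eta/b<U\le T]+\frac{EU^2}{T}.$$
*For Gaussian noise, the condition involving $b$ and the last two terms may be omitted.*

**Proof:** We may take the $\mathcal A_t$ disjoint. Replace $\Delta_s$ by zero whenever $|\Delta_s|>b$ or the original sum $\frac I2\sum_{j\le s}\Delta_j^2$ exceeds $\Lambda$. The new $\Delta_s$ is $\mathcal F_s$-measurable and is unchanged on $\mathcal A_t$ for $s<t$. Both bounds now hold everywhere.

Work under $P$ and put $w_s=q(\xi_s-\Delta_s)/q(\xi_s)-1$. Then
$$P'(\mathcal A_t)\ge E\Bigl[\prod_{s<t}(1+w_s)^2;\ \mathcal A_t\Bigr].$$
Since $\|q(\cdot-\Delta)-q\|_2^2\le I\Delta^2/4$,
$$E[w_s\mid\mathcal F_s]\ge-I\Delta_s^2/8,\qquad E[w_s^2\mid\mathcal F_s]\le I\Delta_s^2/4.$$
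Let $X_s=2w_s-\min(w_s^2,\eta^2)/(1-\eta)$. Its conditional mean is at least $-(1+\eta)I\Delta_s^2/2$. As $|X_s|\le3|w_s|$, the conditional variances sum to at most $9\Lambda/2$. By the martingale maximal inequality, all partial sums of the $X_s$ are at least $-(1+2\eta)\Lambda$, except with probability at most $5/(\eta^2\Lambda)$.

If $|w_s|\le\eta$ then $2\log(1+w_s)\ge X_s$. Also $|w_s|\le|\Delta_s|U_s$, where $U_s$ is $U$ evaluated at $\xi_s$. The probability that $U_s>T$ for some $s\le T$ is at most $EU^2/T$, and
$$P(|\Delta_s|U_s>\eta,\ U_s\le T\mid\mathcal F_s)\le\eta^{-2}\Delta_s^2\,E[U^2;\ \eta/b<U\le T].$$
Sum this over $s$. Outside the exceptional events, the product above is at least $e^{-(1+2\eta)\Lambda}$ for every $t\le T$, which proves the inequality.

For centred Gaussian noise, use instead the exact log-likelihood ratio $X_s=I\Delta_s\xi_s-I\Delta_s^2/2$. ∎

Replacing $(\theta,c)$ by the rival $(\theta+h,c+|h|^2)$ changes $f(x_s)$ by
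$$\Delta_s(h)=|h|^2+g(z_s)-g(z_s-h).\tag{1}$$
Put $K_t(h)=\frac I2\sum_{s<t}\Delta_s(h)^2$. We measure the error relative to the rival by either of
$$F_t(h)=|z_t-h|\qquad\text{or}\qquad F_t(h)=\Bigl(\frac1t\sum_{s\le t}|z_s-h|^2\Bigr)^{1/2}.$$
Both are 1-Lipschitz in $h$. Given $0<\kappa<\beta$ and $0<\gamma<1$, call the time $t$ *exposed* if some $h$ satisfies
$$|h|\le\beta\phi_t,\qquad K_t(h)\le\gamma L_t,\qquad F_t(h)\ge\beta\phi_t.$$

**Lemma 2.** *For either choice of $F$ and almost every $(\theta,c)$, the probability that all of the following hold is zero:*

1. $\limsup_t F_t(0)/\phi_t<\kappa$;
2. *the queries are bounded (this may be omitted for Gaussian noise);*
3. $\liminf_T(\log T)^{-1}\sum_{t\le T,\ t\text{ exposed}}t^{-1}>0$.

*If the term $|h|^2$ is deleted from (1), the same holds for every $c$ and almost every $\theta$.*

**Proof:** Let $\mu=d\theta\,dc\,P_{\theta,c}(d\omega)$, where $\omega$ records the seed and measurements. Suppose the three conditions hold on a set of positive measure. Then for some integer $B\ge\kappa$ they hold on a set $G$ of positive measure on which $|(\theta,c)|\le B$ and, for all $s$,
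$$F_s(0)\le\epsilon_s,\qquad |z_s|\le B.\tag{2}$$
Here $\epsilon_s=B\phi_s$ for $s<B$ and $\epsilon_s=\kappa\phi_s$ otherwise. For Gaussian noise we omit the second inequality. Below, constants $C$ do not depend on $t,k,n$.

*Finitely many rivals suffice.* Let $2^k\le t<2^{k+1}$. On $G$ we have $\sum_{s\le t}|z_s|^2\le2B^2\sqrt{tL_t}$. Also $|\nabla_h\Delta_s(h)|\le C(|z_s|+|h|)$. Hence $\sqrt{K_t}$ is $C(tL_t)^{1/4}$-Lipschitz on the ball $|h|\le\beta\phi_{2^k}$. Moving $h$ by $\varepsilon\phi_{2^k}$ in this ball changes $\sqrt{K_t}$ by at most $C\varepsilon\sqrt{L_t}$, and $F_t$ by at most $2\varepsilon\phi_t$.

Fix $\gamma'\in(\gamma,1)$ and $\delta>0$ with $(1+\delta)\kappa<\beta$. Let $H$ be a sufficiently fine finite net of the ball of radius $\beta$. On $G$, for large $k$, every exposed $t\in[2^k,2^{k+1})$ then has an $h\in\phi_{2^k}H$ with
$$K_t(h)\le\gamma'\log k,\qquad F_t(h)>(1+\delta)\epsilon_t.\tag{3}$$

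For $h\in\phi_{2^k}H$, let $\mathcal A_{k,h}$ be the set where $|(\theta,c)|\le B$ and, for some $t\in[2^k,2^{k+1})$, (3) holds and (2) holds for all $s\le t$. Each dyadic block contributes at most 1 to the sum in condition 3. So Fatou's lemma gives $\liminf_n n^{-1}\sum_{k\le n}\sum_h\mu(\mathcal A_{k,h})>0$. The inner sums are bounded, so for some $\zeta>0$ and all large $n$,
$$\sum_{\zeta n<k\le n}\ \sum_h\mu(\mathcal A_{k,h})\ge\zeta n.\tag{4}$$

*Passing to the rival.* Let $\mathcal A'_{k,h}$ be the image of $\mathcal A_{k,h}$ under $(\theta,c,\omega)\mapsto(\theta+h,c+|h|^2,\omega)$. Choose $\eta\le\frac12$ with $\gamma''=(1+2\eta)\gamma'<1$. For $\zeta n<k\le n$, apply Lemma 1 at each $(\theta,c)$ with
$$\Lambda=\gamma'\log n,\qquad T=2^{n+1},\qquad b=\eta2^{-\zeta n/5}.$$
This $b$ is valid for large $n$, because $|z_s|\le B$ gives $|\Delta_s(h)|\le C\phi_{2^k}$. Integrating, and using the translation invariance of Lebesgue measure,
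$$\mu(\mathcal A_{k,h})\le n^{\gamma''}\mu(\mathcal A'_{k,h})+Ce_n,\tag{5}$$
where
$$e_n=\frac1{\log n}+\log n\cdot E[U^2;\ 2^{\zeta n/5}<U\le2^{n+1}].$$
Along $n=2^i$, each value of $U$ lies in boundedly many of these ranges, so the expectations are summable in $i$. Since $\sum1/i$ diverges, $\liminf e_n=0$.

*The images overlap boundedly.* At each point $(\theta,c,\omega)$, let $\tau$ be the first $s$ with $F_s(0)>(1+\delta)\epsilon_s$. On $\mathcal A'_{k,h}$, (3) gives $\tau<2^{k+1}$. Fix an integer $J$ with $\beta2^{-J/4}<\delta\kappa$. On the same set, for large $k$ and $s\le2^{k-J}$, (2) gives
$$F_s(0)\le\epsilon_s+\beta\phi_{2^k}\le(1+\delta)\epsilon_s.$$
Thus $2^{k-J}<\tau<2^{k+1}$, and no point lies in more than $(J+1)|H|$ of these sets. Their parameters lie in one bounded set, so their measures have a finite sum.

Now (4) and (5) give $\zeta n\le Cn^{\gamma''}+Cne_n$ for all large $n$, a contradiction. For the last assertion, hold $c$ fixed throughout and integrate over $\theta$ alone. ∎

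**Proof of Theorem 1:** Take $F_t(h)=|z_t-h|$ and a rational $\kappa>0$ with $\kappa^4<4d/I$. Choose $\beta>\kappa$ and $\gamma_0<\gamma<1$ with $\beta^4<4d\gamma_0/I$. Consider a run with $\limsup r_t/\phi_t^2<\kappa^2$. Then $z_t\to0$ and $r_t=(1+o(1))|z_t|^2$, so conditions 1 and 2 of Lemma 2 hold. It suffices to deduce condition 3.

Let $V_t=\sum_{s<t}z_sz_s^\top$. Uniformly in $|h|\le\beta\phi_s$ we have $\Delta_s(h)=2z_s\cdot h+|h|\,o(\phi_s)$. Therefore, uniformly in $|h|\le\beta\phi_t$,
$$\sqrt{K_t(h)}\le\sqrt{2I\,h^\top V_th}+o(\sqrt{L_t}).\tag{6}$$
For a small $\lambda>0$, define
$$W_t=V_t+\lambda\sum_{s\le t}\phi_s^2\,\mathrm{Id},\qquad m_t=\frac{\gamma_0L_t}{2I},\qquad \mathcal E_t=\{h:h^\top W_th\le m_t\}.$$

Let $t$ be large and not exposed. Then $\mathcal E_t$ lies inside the ball of radius $\beta\phi_t$. Otherwise it would contain a pair $\pm h$ of exactly that length, and by (6) one of them would expose $t$. By (6) again, every $h\in\mathcal E_t$ has $|z_t-h|<\beta\phi_t$. So for these $h$,
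$$4|z_t\cdot h|\le\max_\pm|z_t\pm h|^2\le\beta^2\phi_t^2.$$
Maximising over $\mathcal E_t$, these two facts give
$$W_t^{-1}\preceq\frac{\beta^2\phi_t^2}{m_t}\,\mathrm{Id},\qquad z_t^\top W_t^{-1}z_t\le\frac{\beta^4\phi_t^4}{16m_t}.$$
By concavity of the log-determinant,
$$\log\frac{\det W_{t+1}}{\det W_t}\le z_t^\top W_t^{-1}z_t+\lambda\phi_t^2\operatorname{tr}W_t^{-1}\le\frac{2I}{\gamma_0}\Bigl(\frac{\beta^4}{16}+\lambda d\beta^2\Bigr)\frac1t=:\frac{d'}{2t}.$$
Choose $\lambda$ so small that $d'<d$.

At every large $t$, exposed or not, $W_t\succeq\lambda t\phi_t^2\,\mathrm{Id}$ bounds the same increment by $(\kappa^2/\lambda+d)/t$. It also gives $\log\det W_T\ge\frac d2\log T-O(1)$. Summing the increments,
$$\frac{d-d'}2\log T\le\Bigl(\frac{\kappa^2}\lambda+d\Bigr)\sum_{t\le T,\ t\text{ exposed}}\frac1t+O(1),$$
which is condition 3. ∎

**Corollary 1 (Bound on Query Error).** *Let $f(x)=-ax^2+bx+c$ with $a>0$ known, and let the noise be $N(0,\sigma^2)$. For every algorithm and almost every $(b,c)$, almost surely,*
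$$\limsup_{t\to\infty}\sqrt{t/L_t}\,(x_t-x^*)^2\ge2\sigma/a.$$

**Proof:** Here $r_t=a(x_t-x^*)^2$, and $(b,c)\mapsto(x^*,f(x^*))$ is a diffeomorphism. ∎

**Note:** A null set must be excluded, since an algorithm may repeat one point for ever. The upper limit cannot be replaced by a lower limit, since an algorithm may explore widely at odd times and query its estimate at even times.

**Corollary 2 (Known Peak Height).** *In the setting of Theorem 1, for every $c$ and almost every $\theta$, almost surely $\limsup\sqrt{t/L_t}\,r_t\ge\sqrt{6/(43I)}$.*

**Proof:** Use the last assertion of Lemma 2, with $F_t(h)=|z_t-h|$, $\kappa<\beta$ and $43I\beta^4/6<\gamma<1$. Take $|h|=\beta\phi_t$ with $h\cdot z_t\le0$. Under condition 1, $|\Delta_s(h)|\le\beta^2\phi_t(2\phi_s+\phi_t)+\phi_t\,o(\phi_s)$ for $s<t$. Since $\int_0^1(2u^{-1/4}+1)^2du=43/3$, every large $t$ is exposed. ∎

**Theorem 2 (Bound on Total Regret).** *In the setting of Theorem 1, let $f_0$ be quadratic. For almost every $(\theta,c)$, almost surely on the event that the queries are bounded,*
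$$\limsup_{t\to\infty}\frac{R_t}{\sqrt{tL_t}}\ \ge\ \sqrt{2d/I}.$$
*For Gaussian noise, boundedness is not needed.*

**Proof:** Use the second choice of $F$, so that $R_t=tF_t(0)^2$ and $K_t(h)=2I\,h^\top V_th$. Given $\kappa^4<2d/I$, choose $\gamma<1$ with $\beta^4:=2d\gamma/I>\kappa^4$.

The least eigenvalue of $V_t$ is at most $R_t/d$. Take a corresponding eigenvector $h$ with $h\cdot\sum_{s\le t}z_s\le0$ and
$$|h|^2=\min\{\beta^2\phi_t^2,\ \gamma dL_t/(2IR_t)\}.$$
Then $K_t(h)\le\gamma L_t$. Also $tF_t(h)^2\ge R_t+t|h|^2\ge\beta^2\sqrt{tL_t}$, using the arithmetic–geometric mean inequality when the second term gives the minimum. So every time is exposed, and Lemma 2 applies. ∎

**Note:** Boundedness matters for other noise laws. If the noise is bounded and $d=1$, two queries at $\pm t^{1/4}$ locate $x^*$ to within $O(t^{-1/4})$ with certainty. Making them at dyadic times, and querying the estimate in between, gives $R_t=O(\sqrt t)$.

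We now construct an algorithm, in two versions, which meets Theorems 1 and 2. Put $T_0=w_0=1$ and
$$\ell_k=\log(k+2),\qquad \eta_k=\ell_k^{-1/4},\qquad T_k=(1+\eta_k)T_{k-1},$$
$$D_k=T_k-T_{k-1},\qquad w_k=\sqrt{T_k}-\sqrt{T_{k-1}}.$$
Start from $\tilde x_0=\hat x_0=\bar x_1=0$. Epoch $k\ge1$ is centred at $\bar x_k$ and has three steps. Repeated measurements are made consecutively, and $e_i$ denotes a coordinate vector.

1. **Calibrate.** Let $\delta_k=T_k^{-1/4}$. For $i\le j$ and signs $s,s'$, average $\lceil\eta_kD_k\rceil$ measurements at $\bar x_k+\delta_k(se_i+s'e_j)$ to get $\bar y_{ij}^{ss'}$. Estimate $A_{ij}=A_{ji}$ by $-\sum_{s,s'}ss'\bar y_{ij}^{ss'}/(8\delta_k^2)$. Estimate $\sigma^2$ by half the squared difference of two more measurements at $\bar x_k$. Let $\hat A_k$ and $\hat\sigma_k^2$ be the averages of these estimates over epochs $1,\dots,k$, with $\hat\sigma_k$ and the eigenvalues of $\hat A_k$ clipped to $[\ell_k^{-1/8},\ell_k^{1/8}]$.

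2. **Probe.** Let $B_k=\hat A_k^{-1/2}$ and $u_k^2=\rho\,\hat\sigma_k\sqrt{d\ell_k/T_k}$. Average $N_k=\lceil D_k/(2d)\rceil$ measurements at each point $\bar x_k\pm u_kB_ke_i$ to get vectors $\bar y^\pm\in\mathbb R^d$. Put
$$\tilde x_k=\bar x_k+\frac{B_k(\bar y^+-\bar y^-)}{4u_k},\qquad \hat x_k=\frac1{\sqrt{T_k}}\sum_{j=0}^kw_j\tilde x_j.$$

3. **Move.** *Version Q* uses $\rho=1/2$ and $\bar x_{k+1}=\hat x_k$. *Version R* uses $\rho=1/\sqrt8$ and $\bar x_{k+1}=(\hat x_k+\tilde x_k)/2$, except that $\bar x_{k+1}=\hat x_k$ if $|\tilde x_k-\hat x_k|>k^{-2}$.

**Theorem 3 (Optimal Algorithm).** *Let $f$ be any regular function, and let the noise have mean zero and variance $\sigma^2\in(0,\infty)$. Almost surely $x_t\to x^*$, and*
$$\limsup_{t\to\infty}\sqrt{t/L_t}\;r_t\le2\sigma\sqrt d\quad\text{(Version Q)},\qquad \limsup_{t\to\infty}\frac{R_t}{\sqrt{tL_t}}\le\sigma\sqrt{2d}\quad\text{(Version R)}.$$

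**Proof:** All estimates below hold almost surely, with constants that may depend on the run. Since $\log T_k\sim k\eta_k$, the sequence $T_k$ outgrows every power of $k$. The schedule is deterministic, and a time $t$ in epoch $k$ has $t\sim T_k$ and $L_t\sim\ell_k$. Also $D_k\sim D_{k+1}\sim2w_k\sqrt{T_k}$. Put $k'=k-\lceil\sqrt{\ell_k}\rceil$. The ratio $T_{k'}/T_k=\exp(-(1+o(1))\ell_k^{1/4})$ is smaller than every power of $1/\ell_k$.

*The noise.* Write the noise in $\bar y^+-\bar y^-$ as $\sigma\sqrt{2/N_k}\,G_k$. We use the theorem of Major (1979): for i.i.d. centred $\xi_s$ of variance $\sigma^2$, on a suitable probability space there are independent centred Gaussian $Y_s$, with variances tending to $\sigma^2$, such that $\sum_{s\le n}(\xi_s-Y_s)=o(\sqrt n)$ almost surely.

It follows that $G_k=G_k'+o(\ell_k^{1/8})$, where all coordinates of all the $G'_k$ are independent centred Gaussians with variances tending to 1. By Chernoff's bound, a chi-squared variable with $o(\ell_k)$ degrees of freedom exceeds $2(1+\varepsilon)\ell_k$ with probability at most $k^{-1-\varepsilon+o(1)}$. The squared approximation errors over $k'<j\le k$ sum to $o(\ell_k^{3/4})$. The Borel–Cantelli lemma therefore gives
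$$\sum_{k'<j\le k}|G_j|^2\le(2+o(1))\ell_k.\tag{7}$$
The noise in $\tilde x_k$ is $\nu_k=\sigma B_kG_k/(u_k\sqrt{8N_k})$. By (7) and the clipping, $|\nu_k|$ and $u_k$ are at most $T_k^{-1/4}\ell_k^{O(1)}$.

*Convergence.* Let $p_k=\nabla f(\hat x_{k-1})$. The Hessian is bounded and $\bar x_k-\hat x_{k-1}=O(k^{-2})$, so
$$\hat x_k-\hat x_{k-1}=\Gamma_k(p_k+v_k),\qquad \Gamma_k=\frac{w_k}{2\sqrt{T_k}}\hat A_k^{-1},\qquad v_k=O(1/k).$$
The eigenvalues of $\Gamma_k$ lie between constant multiples of $\ell_k^{-3/8}$ and $\ell_k^{-1/8}$. Once they are below $1/M$, Taylor's theorem gives
$$f(\hat x_k)-f(\hat x_{k-1})\ge\tfrac12p_k^\top\Gamma_kp_k-\tfrac12v_k^\top\Gamma_kv_k.$$
The last term is summable and $f$ is bounded above. So $f(\hat x_k)$ converges and $\sum\ell_k^{-3/8}|p_k|^2<\infty$. By regularity a subsequence of $\hat x_k$ tends to $x^*$. Hence $f(\hat x_k)\to f(x^*)$, and $\hat x_k$, $\bar x_k$ and the queries all tend to $x^*$.

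From now on take $x^*$ as the origin, write $\|x\|^2=x^\top Ax$, and let $\alpha$ be the Hölder exponent. The estimate of $A$ in epoch $k$ has a discretisation error $O((|\bar x_k|+\delta_k)^\alpha)$ and a centred noise term of variance $O(\sqrt{\ell_k})$. The noise terms are independent, so their average is $o(k^{-1/3})$ by Kolmogorov's criterion. Thus $\hat A_k\to A$. The strong law gives $\hat\sigma_k\to\sigma$, and the clipping eventually stops.

*A first rate.* Since $\nabla f(x)=-2Ax+O(|x|^{1+\alpha})$,
$$\tilde x_k=\nu_k+(\mathrm{Id}-\hat A_k^{-1}A)\bar x_k+O\bigl((|\bar x_k|+u_k)^{1+\alpha}\bigr).\tag{8}$$
Since $N_ku_k^2\sim\rho\sigma w_k\sqrt{\ell_k/d}$,
$$w_k\|\nu_k\|^2=(1+o(1))\frac{\sigma\sqrt d}{8\rho\sqrt{\ell_k}}\,|G_k|^2.\tag{9}$$
Let $b_k=\ell_k^{1/2}T_k^{-1/4}$, so that $\nu_k$ and $u_k$ are $o(b_k)$. Let $Z_k=\max_{j\le k}\|\tilde x_j\|/b_j$. From $\sum_{j\le k}w_jb_j\le2\sqrt{T_k}\,b_k$ we get $\|\hat x_k\|,\|\bar x_{k+1}\|\le2Z_kb_k$. Then (8) gives $\|\tilde x_{k+1}\|/b_{k+1}\le o(1)(1+Z_k)$, so $Z_k$ is bounded.

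Consequently $\tilde x_k,\hat x_k,\bar x_k$ are $O(b_k)$, and the exception in Version R occurs only finitely often. The discretisation errors are summable, so $\hat A_k-A=O(k^{-1/3})$. By (8), $\tilde x_k-\nu_k=O(k^{-1/3}b_k)$. With (7) and (9) this yields
$$S_k:=\sum_{k'<j\le k}w_j\|\tilde x_j\|^2\le(1+o(1))\frac{\sigma\sqrt{d\ell_k}}{4\rho}.\tag{10}$$
For $k'<j\le k$, split the estimate into an old part and a recent part:
$$\hat x_j=\sqrt{T_{k'}/T_j}\;\hat x_{k'}+T_j^{-1/2}\sum_{k'<i\le j}w_i\tilde x_i.\tag{11}$$

*Version Q.* Let $\psi_k=(\ell_k/T_k)^{1/4}$ and take $j=k$ in (11). The old part is $o(\psi_k)$. By Cauchy–Schwarz the recent part has squared norm at most $S_k/\sqrt{T_k}$. With $\rho=1/2$, both $\|\bar x_{k+1}\|$ and the probe lengths $\|u_{k+1}B_{k+1}e_i\|$ are therefore at most
$$(1+o(1))\,(\sigma\sqrt d/2)^{1/2}\,\psi_k.$$
The calibration displacements are $o(\psi_k)$. So every query in epoch $k+1$ has $r_t\le(2\sigma\sqrt d+o(1))\psi_k^2$, as required.

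*Version R.* The probes are symmetric about the centre, and calibration takes a vanishing fraction of each epoch. So the regret in epoch $j$ is at most $(1+o(1))D_j(u_j^2+\|\bar x_j\|^2)$. Through epoch $k+1$, the terms $D_ju_j^2$ sum to at most $(2\rho+o(1))\sigma\sqrt{d\ell_kT_k}$.

It remains to bound $\sum_{j\le k}D_{j+1}\|\bar x_{j+1}\|^2$. The terms with $j\le k'$ sum to $O(\ell_k\sqrt{T_{k'}})=o(\sqrt{T_k})$. For $j>k'$, the squared norms of the old parts in (11), weighted by $D_{j+1}$, sum to $O(\ell_k^{3/2}\sqrt{T_{k'}})=o(\sqrt{T_k})$. By Minkowski's inequality we may discard these parts. What remains of $\bar x_{j+1}$, call it $\bar x'_{j+1}$, satisfies by convexity
$$2w_j\sqrt{T_j}\,\|\bar x'_{j+1}\|^2\le\sqrt{T_j}\,w_j\|\tilde x_j\|^2+w_j\sum_{k'<i\le j}w_i\|\tilde x_i\|^2.$$
Sum over $k'<j\le k$. The coefficient of $w_i\|\tilde x_i\|^2$ is
$$\sqrt{T_i}+\sqrt{T_k}-\sqrt{T_{i-1}}=(1+o(1))\sqrt{T_k}.$$
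By (10), the total regret through epoch $k+1$ is at most
$$\Bigl(2\rho+\frac1{4\rho}+o(1)\Bigr)\sigma\sqrt{d\ell_kT_k}.$$
At $\rho=1/\sqrt8$ the bracket tends to $\sqrt2$. ∎

**Corollary 3 (The Constants Are Exact).** *For Gaussian noise, Versions Q and R attain the bounds of Theorems 1 and 2 respectively. For any known noise law with finite Fisher information and $E|\xi|^\delta<\infty$ for some $\delta>0$, each bound can be approached arbitrarily closely, simultaneously for all regular $f$.*

**Proof:** The first claim follows from $I=\sigma^{-2}$. For the second, Port and Stone (1974) prove that under this moment condition the Pitman location estimator from $n$ observations exists and is unbiased for large $n$, and that its variance satisfies $n\sigma_n^2\to1/I$.

Repeat each query $n$ times and pass this estimate to the algorithm as one measurement. The estimator is translation equivariant, so the new noise is i.i.d. with mean zero and variance $\sigma_n^2$. Counted in the original queries, the bounds of Theorem 3 hold with $\sqrt n\,\sigma_n$ in place of $\sigma$. ∎

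## 4 Discussion

The constant $2\sqrt{d/I}$ does not depend on the shape of the peak, and knowing the shape does not lower it. Curvature can be learned within the optimal tolerance, though only just: the information available about it grows like $\sum\phi_t^4$, which diverges very slowly.

The two versions of the algorithm treat new evidence differently. To keep every query close, Version Q divides the tolerance equally between probing and estimation error. To keep the total small, Version R probes less and moves past its current estimate, halfway towards the estimate from the latest epoch alone.

The bounds grow like $\sqrt d$, whereas minimax expected regret grows like $d$. Probing must be paid for in all $d$ directions, but the largest estimation errors occur in one direction at a time. There is no conflict, since our limits are taken with $d$ fixed and the iterated logarithm dominates only when $\log\log t$ is large compared with $d$. The results concern guarantees meant to hold indefinitely. They say little about any practical fixed horizon, and they do not determine the best mean square constant.

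Three questions remain open here. When the height of the peak is known, Corollary 2 and Theorem 3 give the rate but not the constant. When $A$ is not a multiple of the identity, our exact constant is for the loss $r_t$, and it fixes the constant for squared Euclidean distance only up to the condition number of $A$. Finally, we have not determined whether a single algorithm can attain the bounds of Theorems 1 and 2 together.

### References

A. Akhavan, M. Pontil and A. B. Tsybakov. Exploiting higher order smoothness in derivative-free optimization and continuous bandits. *NeurIPS*, 2020.

J. Broder and P. Rusmevichientong. Dynamic pricing under a general parametric choice model. *Operations Research*, 60:965–980, 2012.

A. Carpentier, C. Rouyer, A. Tsybakov and A. Akhavan. Sharp optimal algorithm for derivative-free stochastic convex optimization in one dimension. arXiv:2607.12938, 2026.

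R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.*, 35:36–72, 1964.

C. Fiegel, P. Ménard, T. Kozuno, M. Valko and V. Perchet. The harder path: last iterate convergence for uncoupled learning in zero-sum games with bandit feedback. arXiv:2604.16087, 2026.

*Information-exploration trade-off under identification: sharp regret constants and probe-variance caps.* arXiv:2612.11287, 2026.

N. B. Keskin and A. Zeevi. Dynamic pricing with an unknown demand model: asymptotically optimal semi-myopic policies. *Operations Research*, 62:1142–1167, 2014.

J. Kiefer and J. Wolfowitz. Stochastic estimation of the maximum of a regression function. *Ann. Math. Statist.*, 23:462–466, 1952.

T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.*, 10:154–166, 1982.

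L. Le Cam. On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *Univ. California Publ. Statist.*, 1, 1953.

P. Major. An improvement of Strassen's invariance principle. *Ann. Probab.*, 7:55–61, 1979.

B. A. Pearlmutter. Bounds on query convergence. arXiv:cs/0511088, 2005.

M. Pelletier. On the almost sure asymptotic behaviour of stochastic algorithms. *Stochastic Process. Appl.*, 78:217–244, 1998.

B. T. Polyak and A. B. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. *Problems Inform. Transmission*, 26, 1990.

S. C. Port and C. J. Stone. Fisher information and the Pitman estimator of a location parameter. *Ann. Statist.*, 2:225–247, 1974.

D. Ruppert. Almost sure approximations to the Robbins–Monro and Kiefer–Wolfowitz processes with dependent noise. *Ann. Probab.*, 10:178–187, 1982.

O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*, 2013. arXiv:1209.2388.

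J. C. Spall. Adaptive stochastic approximation by the simultaneous perturbation method. *IEEE Trans. Automat. Control*, 45:1839–1853, 2000.
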